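# A Short Proof of the Stability, Regret and Competitive Ratio of MPC in LTV Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Hu, Sun, Shi, Qu and Wierman proved three guarantees for model predictive control with $k$ exact predictions, linear time-varying dynamics and well-conditioned costs: input-to-state stability, dynamic regret $O(\lambda^kT)$, and, under a terminal constraint, competitive ratio $1+O(\lambda^k)$. We derive all three from one potential inequality, using only first-order optimality and a steering estimate. The same argument shows that the competitive ratio holds for every window longer than the controllability index.

## 1 Introduction

Consider the linear time-varying (LTV) system and cost

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad \mathrm{cost}=\sum_{t=1}^T\big(f_t(x_t)+c_t(u_{t-1})\big),$$

with $x_0$ given. The controller $\mathsf{MPC}_k$ sees the next $k$ steps of the problem, optimizes over them, and applies the first input. It is measured against the offline optimum $\mathsf{OPT}$ by the difference of their costs (*dynamic regret*) and by their quotient (*competitive ratio*).

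**Earlier work.** For time-invariant dynamics and quadratic costs, explicit formulas give regret bounds that decay exponentially in $k$ [4, 5]. Lin et al. [1, 2] treated LTV dynamics and general well-conditioned costs. Their proof has three layers:

- decay of the inverse of a banded matrix [6] gives a perturbation bound for smoothed online convex optimization (SOCO);
- a reduction transfers that bound to LTV systems;
- further estimates show that the errors of MPC do not accumulate.

The shortest later route we know is that of [3], which streamlines the third layer and imports the first two. Related results rest on second-order sensitivity analysis [7, 8, 9].

**Contributions.** We give a self-contained proof of the main theorem of [2] (Theorem 4 there; see also [1, Theorems 4.2 and 4.3]). The potential is *the least cost of rejoining a reference trajectory at the end of the window*. One step of MPC satisfies the dynamic programming inequality for this potential up to an exponentially small error, and these errors simply add. The only perturbation bound needed compares two trajectories with the same initial state and the same disturbances. It follows from the Cauchy–Schwarz inequality.

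The ingredients have precedents. Value functions with a terminal constraint on a reference, and the argument of appending one reference step, are standard for controllers that impose that constraint [10, 11]. Here the constraint appears only in the analysis. Approximate telescoping without terminal constraints appears in [12], and [1, 3] already view the per-step error as the effect of moving a terminal state. The proof of Lemma 2 adapts the energy method for Saint-Venant's principle and the hole-filling technique [13, 14]. Lemma 4 is a cut-and-paste argument of the kind used in turnpike theory [15].

## 2 Preliminaries

### 2.1 Assumptions

**Assumption 1.** Each $f_t$ is $m_f$-strongly convex and each $c_t$ is $m_c$-strongly convex. All are real-valued, non-negative and zero at the origin. The functions $f_1,\dots,f_{T-1}$ and $c_1,\dots,c_T$ have $\ell$-Lipschitz gradients, where $\ell\ge m_f$.

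**Assumption 2.** We have $\|A_t\|\le a$ and $\|B_t\|\le b$. For $0\le t\le T-d$, the controllability matrix

$$M(t,d)=[\,A_{t+d-1}\cdots A_{t+1}B_t,\ \dots,\ A_{t+d-1}B_{t+d-2},\ B_{t+d-1}\,]$$

has full row rank and least singular value at least $\sigma>0$.

**Assumption 3.** The terminal cost $F:\mathbb R^n\to[0,\infty]$ is lower semicontinuous and $F(0)=0$.

These follow from the hypotheses of [1, 2]. Assumption 3 includes the *indicator of the origin*, which equals $+\infty$ away from $0$.

Set $D=\max_t\|w_t\|$ and $\mu=\min(m_f,m_c)$. All constants, including those in $O(\cdot)$, depend only on $a,b,d,\sigma,m_f,m_c,\ell$.

For $z=(y,v)$, write $g_j(z)=f_j(y)+c_j(v)$. We use the usual quadratic upper and lower bounds for smooth and strongly convex functions. For $j<T$ we also use strong monotonicity and co-coercivity of the gradient [16, §2.1]: with $q=\nabla g_j(z)-\nabla g_j(z')$,

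$$\langle q,z-z'\rangle\ge m_f\|y-y'\|^2+m_c\|v-v'\|^2,\qquad \langle q,z-z'\rangle\ge \|q\|^2/\ell. \tag{1}$$

### 2.2 Optimization Problems

A *path* $z$ on $[t,s]$ consists of states $y_t,\dots,y_s$ and inputs $v_t,\dots,v_{s-1}$ with $y_{j+1}=A_jy_j+B_jv_j+w_j$. Put

$$z_j=(y_j,v_{j-1}),\qquad \|z\|^2=\sum_{j=t+1}^s\|z_j\|^2,\qquad J(z)=\sum_{j=t+1}^s g_j(z_j).$$

A *noiseless path* is defined in the same way with every $w_j$ replaced by $0$. A *loop* is a noiseless path whose first and last states are $0$.

Controllability enters only through the following lemma. Let

$$H=\sum_{i=0}^{2d-1}a^i,\qquad K=\Big(H+\frac{(1+H)(1+bH)}{\sigma}\Big)^2>1 .$$

**Lemma 1 (steering).** *If $s-t\ge d$, any two states $x,x'$ are joined by a path $z$ on $[t,s]$ with*

$$\|z\|^2\le KR^2,\qquad R^2:=\|x\|^2+\|x'\|^2+\sum_{j=t}^{s-1}\|w_j\|^2 .$$

*The same holds for noiseless paths, with the sum omitted.*

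*Proof.* First let $s-t<2d$. For any inputs $v$, Young's convolution inequality bounds the Euclidean norm of the state sequence starting at $x$ by $H(R+b\|v\|)$. In particular, zero inputs lead to a final state $\hat y$ with $\|\hat y\|\le HR$. Replace the last $d$ inputs by $M(s-d,d)^\dagger(x'-\hat y)$. The path now ends at $x'$ and has $\|v\|\le(1+H)R/\sigma$, which gives the bound.

For a longer interval, concatenate such paths over blocks with lengths in $[d,2d-1]$, passing through $0$ between blocks. ∎

For $p\ge d$, let $\iota_t^p(x,x')$ be the least cost of a path from $x$ to $x'$ on $[t,t+p]$. Lemma 1 and smoothness give

$$\iota_t^p(x,x')\le f_{t+p}(x')+\frac{\ell K}{2}\big(\|x\|^2+\|x'\|^2+pD^2\big). \tag{2}$$

Call a path *efficient* if it has least cost among paths with the same first and last states. Restrictions of efficient paths are efficient. Adding a multiple of a loop preserves both end states, so an efficient path $z$ on $[t,s]$ with $s<T$ satisfies

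$$\sum_{j=t+1}^s\langle\nabla g_j(z_j),\phi_j\rangle=0\quad\text{for every loop }\phi\text{ on }[t,s]. \tag{3}$$

### 2.3 Model Predictive Control

A *plan* from $x$ on $[t,s]$ is a path minimizing $J(z)+G(y_s)$ subject to $y_t=x$, where $G$ is $F$ or $0$. Plans exist when $s-t\ge d$: the objective is coercive and lower semicontinuous, and it is finite on a path ending at $0$. Every plan is efficient.

Let $d<k\le T$. The controller $\mathsf{MPC}_k$ acts as follows.

- At each time $t<T-k$, it computes a plan from $x_t$ on $[t,t+k]$ with $G=F$ and applies the first input.
- At time $T-k$, it computes the plan on $[T-k,T]$ with $G=0$ and follows it to the end.

For $t>T-k$, the remainder of the last plan is itself a plan from $x_t$. So at every time $t<T$ the controller takes the first step of a plan on $[t,\min(t+k,T)]$, whose states we denote by $y_{j|t}$.

We write $(x_t,u_t)$ for the trajectory of $\mathsf{MPC}_k$ and $x_t^*$ for the states of $\mathsf{OPT}$. Note that $\mathsf{OPT}=\mathsf{MPC}_T$.

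## 3 A Potential Approach

Define

$$\Gamma=\frac{\ell K}{m_f}>1,\qquad \lambda=\big(1-\Gamma^{-1/2}\big)^{1/d}\in(0,1),\qquad C_1=\frac{\ell^2K(1+K)}{2\mu}.$$

The first step of an efficient path depends only weakly on its destination. We state this now and prove it in Section 5.

**Lemma 2 (terminal perturbation).** *Let $z,z'$ be efficient paths on $[t,t+N]$ with $y_t=y'_t$, where $N>d$ and $t+N<T$. Then*

$$\|z_{t+1}-z'_{t+1}\|^2\le\frac{\ell K}{\mu}\,\lambda^{N-d}\,\|y_{t+N}-y'_{t+N}\|^2 .$$

### 3.1 What Does One Step of MPC Cost?

Fix $N$ with $d<N\le k$ and any reference path $\bar z$ on $[0,T]$, with states $\bar y_j$. Define the potential

$$W_t=\iota_t^N(x_t,\bar y_{t+N}),\qquad 0\le t\le T-N .$$

**Lemma 3 (potential inequality).** *For $0\le t<T-N$,*

$$g_{t+1}(x_{t+1},u_t)+W_{t+1}\le W_t+g_{t+N+1}(\bar z_{t+N+1})+C_1\lambda^{N-d}\|y_{t+N|t}-\bar y_{t+N}\|^2 .$$

*Proof.* Let $z$ be the first $N$ steps of the plan at time $t$, and let $z'$ attain $W_t$. Both are efficient and start at $x_t$.

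Build a loop $\phi$ on $[t,t+N]$ by taking $\phi_{t+1}=z_{t+1}-z'_{t+1}$ and returning to $0$ in the remaining $N-1\ge d$ steps by Lemma 1. Then $\|\phi\|^2\le(1+K)\|z_{t+1}-z'_{t+1}\|^2$. The linear term in the expansion of $J(z'+\phi)$ vanishes by (3), so smoothness and Lemma 2 give

$$J(z'+\phi)\le W_t+\frac\ell2\|\phi\|^2\le W_t+C_1\lambda^{N-d}\|y_{t+N|t}-\bar y_{t+N}\|^2 .$$

The path $z'+\phi$ begins with the step $(x_{t+1},u_t)$ and ends at $\bar y_{t+N}$. Deleting that first step and appending $\bar z_{t+N+1}$ gives a feasible path for the problem defining $W_{t+1}$. ∎

### 3.2 How Large Can a Plan Be?

The next lemma makes the stability and regret constants independent of $k$. The competitive ratio does not use it.

**Lemma 4 (plans are bounded).** *There is a constant $C_2$ such that every plan $z$ from $x$ on $[t,t']$, with $t'-t\ge d$, satisfies*

$$g_j(z_j)+\|y_j\|^2\le C_2\big(\|x\|^2+D^2\big),\qquad t<j\le t'.$$

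*Proof.* Put $\gamma_j=g_j(z_j)$ for $t<j\le t'$, and set $\gamma_t=\frac{m_f}2\|x\|^2$, $\gamma_{t'+1}=0$ and $\beta=\frac{\ell K}2D^2$. Then $\frac{\ell K}{2}\|y_j\|^2\le\Gamma\gamma_j$ for $t\le j\le t'$. We claim that, whenever $t\le r$ and $r+d\le s\le t'$,

$$X(r,s):=\sum_{j=r+1}^s(\gamma_j-\beta)\le\Gamma(\gamma_r+\gamma_{s+1})+\beta .$$

If $s<t'$, apply (2) to the efficient restriction of $z$ to $[r,s+1]$ and cancel $f_{s+1}(y_{s+1})$. If $s=t'$, the plan costs at most $\iota_r^{s-r}(y_r,0)$ after time $r$, because $G\ge0=G(0)$. Then (2) applies again.

Now choose $(r,s)$ maximizing $X$. Enlarging the interval cannot increase $X$. Hence $\gamma_{s+1}\le\beta$, and either $r=t$ or $\gamma_r\le\beta$. It follows that $\max X\le\Gamma\gamma_t+(2\Gamma+1)\beta$.

Each $j\in(t,t']$ lies in an admissible interval $(r,r+d]$, so

$$\frac{m_f}{2}\|y_j\|^2\le\gamma_j\le\max X+d\beta\le\Gamma\gamma_t+(2\Gamma+1+d)\beta .\qquad ∎$$

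## 4 Performance Guarantees

**Theorem 5 (main theorem).** *Under Assumptions 1–3 there are constants $C$ and $k_0$ such that the following hold for $d<k\le T$, with $\rho=\sqrt{1-1/(4\Gamma)}<1$.*

1. *(Input-to-state stability.) If $k\ge k_0$, then $\|x_t\|\le C(\rho^t\|x_0\|+D)$ for $0\le t\le T$.*
2. *(Dynamic regret.) If $k\ge k_0$, then*
$$\mathrm{cost}(\mathsf{MPC}_k)-\mathrm{cost}(\mathsf{OPT})\le C\lambda^k\big(D^2T+\|x_0\|^2\big).$$
3. *(Competitive ratio.) If $F$ is the indicator of the origin, then, with no further condition on $k$,*
$$\mathrm{cost}(\mathsf{MPC}_k)\le\Big(1+\frac{2C_1}{m_f}\lambda^{k-d}\Big)\,\mathrm{cost}(\mathsf{OPT}).$$

*Proof.* Apply Lemma 3 with $N=k$ and $\mathsf{OPT}$ as the reference, and sum over $t<T-k$. The initial potential $W_0$ is at most the cost of the first $k$ steps of $\mathsf{OPT}$. The final potential $W_{T-k}$ is at least the cost of the last $k$ steps of $\mathsf{MPC}_k$, since those steps are optimal with a free endpoint. Therefore

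$$\mathrm{cost}(\mathsf{MPC}_k)-\mathrm{cost}(\mathsf{OPT})\le C_1\lambda^{k-d}\sum_{t=0}^{T-k-1}\|y_{t+k|t}-x^*_{t+k}\|^2 . \tag{4}$$

*Competitive ratio.* The indicator forces $y_{t+k|t}=0$, and $\sum_{j=1}^T\|x_j^*\|^2\le\frac{2}{m_f}\mathrm{cost}(\mathsf{OPT})$. So (4) gives part 3.

*Stability.* Let $k_0$ be the least integer greater than $d$ with $2C_1C_2\lambda^{k_0-d}\le m_f/4$. This time take $N=k_0$, and let $\bar z$ be the plan from $0$ on $[0,T]$ with $G=0$. By Lemma 4,

$$g_j(\bar z_j)+\|\bar y_j\|^2\le C_2D^2,\qquad \|y_{t+N|t}-\bar y_{t+N}\|^2\le 2C_2\big(\|x_t\|^2+2D^2\big).$$

Put $V_t=W_t+\frac{m_f}2\|x_t\|^2$. Since $N$ is a constant, (2) gives

$$\frac{m_f}2\|x_t\|^2\le V_t\le\ell K\|x_t\|^2+O(D^2).$$

For $t<T-N$, Lemma 3 and the bound $g_{t+1}(x_{t+1},u_t)\ge\frac{m_f}2\|x_{t+1}\|^2$ yield

$$V_{t+1}\le V_t-\frac{m_f}4\|x_t\|^2+O(D^2)\le\rho^2V_t+O(D^2).$$

Iterating gives $\|x_t\|^2=O(\rho^{2t}\|x_0\|^2+D^2)$ for $t\le T-N$. The last $N$ steps form a plan from $x_{T-N}$. Lemma 4 extends the estimate to them, because $\rho^{T-N}\le\rho^{-N}\rho^t$ for $t\le T$. This proves part 1.

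*Regret.* Part 1 also applies to $\mathsf{OPT}=\mathsf{MPC}_T$. Together with Lemma 4, it gives

$$\|y_{t+k|t}-x^*_{t+k}\|^2\le2C_2\big(\|x_t\|^2+D^2\big)+2\|x_{t+k}^*\|^2=O\big(\rho^{2t}\|x_0\|^2+D^2\big).$$

Substituting into (4) proves part 2. ∎

## 5 Steering Implies Exponential Decay

*Proof of Lemma 2.* For $t\le r\le t+N$, define the energy

$$E_r=\sum_{j=t+1}^r\langle q_j,z_j-z'_j\rangle,\qquad q_j=\nabla g_j(z_j)-\nabla g_j(z_j').$$

Every summand is non-negative by (1).

Fix $r\ge t+d$. By Lemma 1 there is a noiseless path $\phi$ on $[t,r]$ that vanishes through time $r-d$, ends at $y_r-y'_r$, and has $\|\phi\|^2\le K\|y_r-y'_r\|^2$. Then $z-z'-\phi$ is a loop on $[t,r]$. Apply (3) with this loop to the restrictions of $z$ and $z'$, and subtract. By Cauchy–Schwarz and the second inequality in (1),

$$E_r=\sum_{j=r-d+1}^r\langle q_j,\phi_j\rangle\le\sqrt{\ell K\,(E_r-E_{r-d})}\;\|y_r-y'_r\| . \tag{5}$$

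The first inequality in (1) gives $m_f\|y_r-y_r'\|^2\le E_r-E_{r-d}$. Hence $E_r\le\sqrt\Gamma\,(E_r-E_{r-d})$, that is,

$$E_{r-d}\le\lambda^dE_r . \tag{6}$$

Since $E_{r-d}\ge0$, (5) at $r=t+N$ also gives $E_{t+N}\le\ell K\|y_{t+N}-y'_{t+N}\|^2$.

Let $i=\lfloor (N-1)/d\rfloor$, so that $N-d\le id\le N-1$. Applying (6) $i$ times, we obtain

$$\mu\|z_{t+1}-z'_{t+1}\|^2\le E_{t+1}\le E_{t+N-id}\le\lambda^{id}E_{t+N}\le\ell K\lambda^{N-d}\|y_{t+N}-y'_{t+N}\|^2 .\qquad ∎$$

## 6 Review of the Argument

Steering gives the energy inequality (5), which gives the potential inequality. With $\mathsf{OPT}$ as the reference, the potential inequality sums to the cost bound (4). With a bounded reference, it is a Lyapunov inequality.

The proof uses no SOCO reduction, differentiation of minimizers, banded inverses or telescoping over window lengths. It never estimates $\|x_t-x_t^*\|$. It also dispenses with three hypotheses of [1]: twice differentiability, the bound on $\|B_t^\dagger\|$, and convexity of $F$.

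The two remarks below compare constants with [1]. The proof above does not depend on them.

**The rate $\lambda$.** The rate in [1] is expressed through a smoothness constant $L_0$ of the convex functions $\xi(x,x')=\iota_{r-d}^d(x,x')-f_r(x')$, namely

$$\lambda_*=\Big(1-\frac{2}{1+\sqrt{1+2L_0/m_f}}\Big)^{1/(2d-1)}.$$

(Theorem 3.3 there prints $m_c$, but Theorem 3.1, from which it is derived, calls for the modulus $m_f$ of the hitting cost.)

Theorem 5 also holds with this rate. Let $\Delta$ denote the difference between a quantity evaluated on $z$ and on $z'$, and put

$$P=\langle\Delta\nabla\xi,(\Delta y_{r-d},\Delta y_r)\rangle,\qquad Q=\langle\Delta\nabla f_r,\Delta y_r\rangle.$$

The envelope theorem gives $E_r-E_{r-d}=P+Q$, and it turns the identity in (5) into $E_r=\langle\Delta\nabla_{x'}\xi,\Delta y_r\rangle+Q$. Co-coercivity of $\nabla\xi$ and strong convexity of $f_r$ then give

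$$E_r\le\sqrt{L_0PQ/m_f}+Q\le\tfrac12\big(1+\sqrt{1+L_0/m_f}\big)(P+Q).$$

So (6) holds with $\lambda_*$ in place of $\lambda$, and (6) is the only place where the value of $\lambda$ matters.

**The rate $\rho$.** In [1] the stability rate is written as $1-\delta$, with $\delta$ tied to the threshold on $k$. We use one fixed rate, because enlarging $k$ cannot make the rate arbitrarily small. For example, take $x_{t+1}=x_t+u_t$, $f_t(x)=x^2$, $c_t(u)=u^2$ and $F=0$. Then $|x_{t+1}|\ge|x_t|/3$ for every $k$.
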